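# Symmetric Natural Policy Gradient with General Features: A Sharp Threshold for Parameter Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric natural policy gradient (NPG) methods are known to converge in parameters for entropy-regularized zero-sum games when the policies are tabular, or log-linear with a very special feature matrix. We determine how much of this structure is needed. To each feature matrix we attach a curvature $\kappa$. Let $\tau$ be the regularization weight, and consider games whose rows and columns lie within $\varepsilon$ of affine functions of the features. If $\kappa\varepsilon<\tau$, every such game has a unique in-class Nash equilibrium, and the last-iterate parameters of optimistic NPG converge to it linearly from every initialization. If $\kappa\varepsilon>\tau$, some such game has no in-class equilibrium, even locally, and both NPG and small-step optimistic NPG fail to converge from almost every initialization. We then prove a gap theorem: $\kappa=0$ for features that only aggregate actions, and $\kappa\ge 2/9$ for all other features, whatever the dimension and the number of actions. Outside action aggregation, a misspecification of $5\tau$ is therefore always enough to destroy both existence and convergence.

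## 1 Introduction

In games with many actions, policy gradient methods update a low-dimensional parameter rather than the policy itself. It is therefore important to know whether this parameter converges. Pattathil, Zhang and Ozdaglar (2022), henceforth PZO, proved last-iterate parameter convergence for symmetric variants of natural policy gradient (Kakade, 2002) in entropy-regularized games.

With function approximation, their results assume log-linear policies with feature matrix $[M\mid 0]$, where $M$ is invertible. Such features give some actions their own logits and pool all the others. PZO explain that this makes the policy class convex, and that an equilibrium within a nonconvex class might not exist.

In this paper we ask: *which features can replace these, and for which games?* One might expect that features close to $[M\mid 0]$, or policy classes close to convex, tolerate almost any game. We show that they do not, and we find the exact tolerance of every feature matrix.

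**Contributions.** Our answer has three parts, all stated in terms of one constant $\kappa$ of the features. First, optimistic NPG converges linearly in parameters to an exact in-class equilibrium whenever the misspecification is below $\tau/\kappa$ (Theorem 1). Second, this threshold is sharp for every feature matrix: above it, the minimax equality, the existence of equilibria and convergence can all fail (Theorem 2). Third, $\kappa$ is never small unless it is zero (Theorem 3). Together, these results show that the assumption of PZO is necessary for a guarantee covering all games, except that several pools of actions may be used in place of one.

### 1.1 Related work

**Policy gradient methods for games.** Cen, Wei and Chi (2021) proved linear policy convergence in tabular regularized games, and PZO added parameter convergence. Recent linear rates without regularization, such as those of Lazarsfeld et al. (2026), also concern full strategy spaces. Guarantees for NPG with more general features contain an additive approximation error, both for one agent (Agarwal et al., 2021; Cayci, He and Srikant, 2021) and for asymmetric updates in games (Zhao et al., 2022). To our knowledge, no exact condition for in-class existence or parameter convergence was known.

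**Nonconvex-nonconcave minimax optimization.** Convergence results for hidden convex games assume a convex latent game (Sakos et al., 2023) or use overparameterization (Patel and Vlatakis-Gkaragkounis, 2025). Gidel et al. (2020) give an approximate minimax theorem for neural networks. Adding a bilinear coupling to nonconvex separable terms is a known way to produce cycling (Hsieh, Mertikopoulos and Cevher, 2021; Letcher, 2021). We carry out that construction inside an arbitrary prescribed policy class, at the exact threshold.

**Geometry of exponential families.** Our $\kappa$ is a norm of the mixture embedding curvature (Amari and Nagaoka, 2000). The convex exponential families containing the uniform distribution are the partition models (Matúš and Ay, 2003; see Rauh, 2013), which we call aggregations. Rauh (2013) also proves a gap of $\log 2$ for the maximal divergence from a family. That gap separates the full simplex from all other families, whereas ours separates convex families from nonconvex ones. The intrinsic Fisher–Rao curvature, studied by Cortés Oyarce and Petrache (2026), is a different quantity.

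**Notation.** Vectors in $\mathbb R^n$ are treated as functions of the action, and products of vectors are pointwise. We write $\|Q\|_{\max}=\max_{a,b}|Q_{ab}|$ and $\mathcal H$ for the entropy. The distance $\operatorname{dist}(q,V)$ is taken in the $\ell_\infty$ norm.

## 2 Motivation & Background

**Log-linear policies.** Let $\Phi=[\phi_1,\dots,\phi_n]\in\mathbb R^{d\times n}$ with $d\ge1$. We assume throughout that the $\phi_a$ do not lie in one affine hyperplane. This only removes parameter directions that have no effect on the policy. The players use $g_\theta(a)\propto e^{\phi_a^\top\theta}$ and $h_\nu(b)\propto e^{\phi_b^\top\nu}$. For $Q\in\mathbb R^{n\times n}$ and $\tau>0$, the regularized game is

$$\min_{\theta\in\mathbb R^d}\max_{\nu\in\mathbb R^d}\ f_\tau(\theta,\nu):=g_\theta^\top Qh_\nu-\tau\mathcal H(g_\theta)+\tau\mathcal H(h_\nu).$$

An *in-class Nash equilibrium* (NE) is a saddle point of $f_\tau$. For $z=(\theta,\nu)$, we write $\mathrm{KL}(z\|z')$ for the sum of the two players' policy divergences.

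Let $\mathbb E_\theta$ denote expectation under $g_\theta$. Put $\mu(\theta)=\mathbb E_\theta\phi$, and let $F(\theta)=\operatorname{Cov}_\theta(\phi)$ be the Fisher matrix. We use the following standard facts (Wainwright and Jordan, 2008). The map $\mu$ is a diffeomorphism onto the interior of $P=\operatorname{conv}\{\phi_a\}$, with Jacobian $F$. As a function of $\mu$, the negative entropy has gradient $\theta$, Hessian $F^{-1}$ and Bregman divergence KL. Finally,

$$\mathrm{KL}(g_\theta\|g_{\theta+\xi})=\int_0^1(1-s)\,\xi^\top F(\theta+s\xi)\,\xi\,ds.\tag{1}$$

**Natural PG.** Let $V\subseteq\mathbb R^n$ be the space of functions $a\mapsto c+\phi_a^\top w$. Let $\Pi_\theta$ be the orthogonal projection onto $V$ in $L^2(g_\theta)$. The slope of $\Pi_\theta q$ is

$$w_\theta(q)=F(\theta)^{-1}\operatorname{Cov}_\theta(\phi,q).$$

The natural gradient field of the game is $\tau z+G(z)$, where

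$$G(z)=\big(w_\theta(Qh_\nu),\,-w_\nu(Q^\top g_\theta)\big).$$

With stepsize $\eta$ and $\rho=1-\eta\tau$, the two algorithms are

$$\begin{aligned}
\text{NPG:}\quad& z_{t+1}=\rho z_t-\eta G(z_t),\\
\text{ONPG:}\quad& \bar z_{t+1}=\rho z_t-\eta G(\bar z_t),\qquad z_{t+1}=\rho z_t-\eta G(\bar z_{t+1}),\qquad \bar z_0=z_0.
\end{aligned}$$

Both are symmetric and simultaneous. For $\Phi=[M\mid0]$, ONPG is exactly the optimistic function approximation algorithm of PZO.

For a matrix $X$ of full column rank, $(X^\top DX)^{-1}X^\top D$ is bounded over all positive diagonal matrices $D$ (Stewart, 1989; Todd, 1990). Hence the linear maps $w_\theta$ are uniformly bounded, and

$$\Lambda:=\sup_\theta\|I-\Pi_\theta\|_{\infty\to\infty}<\infty.$$

In particular $G$ is bounded, and so are the iterates whenever $\eta\tau\le1$.

**Misspecification and curvature.** The threshold involves one quantity from the game and one from the features.

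**Definition 1.** The *misspecification* $\varepsilon(Q)$ is the largest value of $\operatorname{dist}(q,V)$ over all rows and columns $q$ of $Q$. The *curvature* of the features is

$$\kappa=\kappa(\Phi):=\sup_{\theta\in\mathbb R^d}\ \sup_{u\in V\text{ nonconstant}}\frac{\mathbb E_\theta\big|u^2-\Pi_\theta u^2\big|}{\operatorname{Var}_\theta(u)}.$$

By convexity, $Qh$ and $Q^\top g$ lie within $\varepsilon(Q)$ of $V$ for all policies $g,h$. The next lemma explains the role of $\kappa$.

**Lemma 1.** *Let $q\in\mathbb R^n$ and $S_\theta(q)=\mathbb E_\theta\big[(q-\Pi_\theta q)(\phi-\mu(\theta))(\phi-\mu(\theta))^\top\big]$.*

*(i) The Jacobian of $\theta\mapsto w_\theta(q)$ is $F(\theta)^{-1}S_\theta(q)$, and it is bounded uniformly in $\theta$.*

*(ii) For $u=\xi^\top(\phi-\mu(\theta))$, we have $\xi^\top S_\theta(q)\xi=\mathbb E_\theta[q\,(u^2-\Pi_\theta u^2)]$. Moreover, $\kappa\le\Lambda$.*

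*(iii) For all $\theta,\theta'$,*
$$|\langle q-\Pi_\theta q,\,g_{\theta'}\rangle|\le\kappa\operatorname{dist}(q,V)\,\mathrm{KL}(g_{\theta'}\|g_\theta).$$

Part (iii) bounds the regression error by a multiple of a KL divergence. The entropy regularizer can then absorb this error, so no additive term remains.

## 3 (Optimistic) NPG below the Threshold

We measure parameters by the norm $|\theta|=\max_{a,b}(\phi_a-\phi_b)^\top\theta$, and set $|z|=\max\{|\theta|,|\nu|\}$.

**Theorem 1.** *Let $\alpha=\tau-\kappa\,\varepsilon(Q)$ and $L=\|Q\|_{\max}+\Lambda\varepsilon(Q)+\tau$.*

*(a) If $\alpha\ge0$, an in-class NE exists.*

*(b) If $\alpha>0$, the in-class NE $z^\star$ is unique. For $0<\eta\le\alpha/(20\tau L)$, the ONPG parameters converge linearly to $z^\star$ from every initialization. If $z_0=0$, then*
$$\mathrm{KL}(z^\star\|z_t)\le2\log n\,\Big(1-\frac{\eta\alpha}2\Big)^t,\qquad |z_t-z^\star|^2\le4n\,e^{2L/\tau}\,\mathrm{KL}(z^\star\|z_t).$$
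*For all sufficiently small $\eta$, NPG also converges linearly from every initialization.*

For the features of PZO we have $\kappa=0$ and $\Lambda\le2$, so Theorem 1 recovers their rate up to a constant. Our prefactor in the parameter bound is larger. To reach accuracy $\delta$, it adds $O(L/\tau+\log n)$ to the factor $\log(1/\delta)$ in the iteration count.

**Remark 1.** An in-class NE is a $(2\varepsilon(Q)+\tau\log n)$-NE of the unregularized game over all mixed strategies. Indeed, every fully mixed deviation has the same feature mean as some in-class policy, and the two costs differ by at most $2\varepsilon(Q)$.

## 4 Non-existence & Non-convergence above the Threshold

The condition in Theorem 1 cannot be improved for any feature matrix.

**Theorem 2.** *Suppose $\kappa\varepsilon>\tau$. There is a matrix $Q$ with $\varepsilon(Q)\le\varepsilon$ such that the following hold.*

*(a) The function $f_\tau$ has exactly one stationary point, and at that point each player has arbitrarily small profitable deviations. Thus there is no in-class NE, even locally. Moreover,*
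$$\inf_\theta\sup_\nu f_\tau(\theta,\nu)>\sup_\nu\inf_\theta f_\tau(\theta,\nu).$$

*(b) For NPG with any $\eta>0$, and for ONPG with any sufficiently small $\eta>0$, the initializations from which $z_t$ converges form a Lebesgue null set.*

This failure differs from the parameter blow-up studied by PZO. For $\eta\tau\le1$ the parameters stay bounded, so the policies also fail to converge. With a larger stepsize we do not exclude convergence of ONPG, but its limit could not be an equilibrium.

## 5 A Gap Theorem for the Features

Theorems 1 and 2 show that $\Phi$ tolerates misspecification $\tau/\kappa$ and no more. It remains to ask how small $\kappa$ can be.

Call $\Phi$ an *aggregation* if its distinct columns are affinely independent. Equivalently, the actions are partitioned into blocks, and $V$ consists of all functions that are constant on each block. The matrices $[M\mid0]$ are aggregations.

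**Theorem 3.** *If $\Phi$ is an aggregation, then $\kappa(\Phi)=0$. Otherwise,*
$$\kappa(\Phi)\ge 2/9.$$
*The constant cannot be replaced by any number larger than $1/2$.*

The difficulty is uniformity. Features may be arbitrarily close together, and the actions that cause nonconvexity may have negligible probability under every policy. The proof first treats $d=1$ using a monotone quantity built from moments. It then shows that curvature bounds pass to certain boundary limits of the policy class, and applies this at the codimension-two faces of the feature polytope.

**Corollary 1.** *Fix $\tau>0$. The following are equivalent.*

1. *$\Phi$ is an aggregation.*
2. *Every game has an in-class NE.*
3. *Every game with $\varepsilon(Q)\le5\tau$ has an in-class NE.*
4. *In every game, the ONPG parameters converge from every initialization for all sufficiently small stepsizes.*

*Proof.* If statement 1 holds, then $\kappa=0$ and Theorem 1 gives the others. If it fails, then $5\tau\kappa>\tau$ by Theorem 3, and Theorem 2 refutes the others. ∎

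## 6 Examples

**Perturbed features.** Let $n\ge d+2$, and replace one zero column of $[M\mid0]$ by an arbitrarily small nonzero vector. There are now $d+2$ distinct columns, so $\kappa$ jumps from $0$ to at least $2/9$.

**A nearly convex class.** Take $d=1$ and the features $0,1,2$ with multiplicities $k,1,k$. Let $p_0,p_1,p_2$ be the probabilities of the three values. Every policy has $p_1\le1/(2k+1)$, so the class approaches a line segment as $k$ grows.

For $u=\phi$, the residual $r=u^2-\Pi_\theta u^2$ satisfies $(p_0r_0,p_1r_1,p_2r_2)\propto(1,-2,1)$ and $r_0-2r_1+r_2=2$. Hence

$$\operatorname{Var}_\theta u=p_1(1-p_1)+4p_0p_2,\qquad \mathbb E_\theta|r|=\frac{8p_0p_1p_2}{\operatorname{Var}_\theta u}.$$

By the AM–GM inequality, $(\operatorname{Var}_\theta u)^2\ge16p_0p_1p_2(1-p_1)$. Therefore $\kappa\le\frac12+\frac1{4k}$, which proves the last claim of Theorem 3.

**Factored policies.** Suppose each player is a team of $k\ge2$ agents who randomize independently, each over at least two actions. Then $V$ consists of the sums $u=\sum_ju_j(a_j)$. For centered $u_j$,

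$$u^2-\Pi_\theta u^2=\sum_{j\ne l}u_ju_l,$$

whose second moment is at most $2(\operatorname{Var}_\theta u)^2$. Taking $u$ to be a sum of two independent fair signs gives ratio $1$. Thus $1\le\kappa\le\sqrt2$, and the threshold lies between $\tau/\sqrt2$ and $\tau$ for teams of any size.

## 7 Concluding Remarks

For log-linear policies in regularized matrix games, in-class existence and parameter convergence share one worst-case threshold, $\tau/\kappa$. It is infinite for action aggregation and at most $9\tau/2$ for every other feature matrix. We leave open the optimal gap constant in $[2/9,1/2]$, the size of the duality gap above the threshold, and the extension to Markov games.

## Appendix A: Missing Proofs in §2

### A.1 Proof of Lemma 1

Put $r=q-\Pi_\theta q$ and $u=\xi^\top(\phi-\mu(\theta))$.

(i) The normal equations are $\sum_ae^{\phi_a^\top\theta}r(a)v(a)=0$ for all $v\in V$. Differentiating them in direction $\xi$ shows that the derivative of $\Pi_\theta q$ is $\Pi_\theta(ur)$. Its slope is $w_\theta(ur)=F^{-1}S_\theta(q)\xi$. This is bounded uniformly in $\theta$, because $w_\theta$, $u$ and $r$ are.

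(ii) Since $\Pi_\theta$ is self-adjoint,

$$\xi^\top S_\theta(q)\xi=\mathbb E_\theta[ru^2]=\mathbb E_\theta[q(u^2-\Pi_\theta u^2)].$$

Taking $q=\operatorname{sign}(u^2-\Pi_\theta u^2)$ gives $\mathbb E_\theta|u^2-\Pi_\theta u^2|\le\Lambda\operatorname{Var}_\theta u$. Adding a constant to $u$ changes neither side, so $\kappa\le\Lambda$.

(iii) Let $c=\kappa\operatorname{dist}(q,V)$. Adding an element of $V$ to $q$ does not change $S_\theta(q)$, so (ii) gives $-cF\preceq S_\theta(q)\preceq cF$.

As a function of $\mu$, the cost $U=\langle q,g_\theta\rangle$ has gradient $w_\theta(q)$ and Hessian $F^{-1}S_\theta(q)F^{-1}$. Hence both functions $-c\mathcal H\pm U$ are convex in $\mu$. The first-order Taylor remainder of $U$ is therefore at most $c\,\mathrm{KL}(g_{\theta'}\|g_\theta)$ in absolute value. That remainder equals

$$\langle q-\Pi_\theta q,\,g_{\theta'}-g_\theta\rangle=\langle q-\Pi_\theta q,\,g_{\theta'}\rangle.\qquad∎$$

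## Appendix B: Missing Proofs in §3

We prove Theorem 1. Write $\varepsilon=\varepsilon(Q)$, $\mu(z)=(\mu(\theta),\mu(\nu))$ and $\mathcal K=\{z:|z|\le2L/\tau\}$. Since $\|\Pi_\theta q\|_\infty\le\|q\|_\infty+\Lambda\operatorname{dist}(q,V)$, we have $|G|\le2(L-\tau)$.

### B.1 Existence and uniqueness

The map $-G/\tau$ sends $\mathcal K$ into itself. By Brouwer's theorem, some $z^\star\in\mathcal K$ satisfies $\tau z^\star+G(z^\star)=0$.

For $q=Qh_{\nu^\star}$, this says that $\Pi_{\theta^\star}q+\tau\log g_{\theta^\star}$ is constant. By Lemma 1(iii),

$$f_\tau(\theta,\nu^\star)-f_\tau(z^\star)=\langle q-\Pi_{\theta^\star}q,g_\theta\rangle+\tau\mathrm{KL}(g_\theta\|g_{\theta^\star})\ge\alpha\,\mathrm{KL}(g_\theta\|g_{\theta^\star}).$$

The same argument applies to the second player, which proves (a).

Next, let $z,z'$ have policies $(g,h)$ and $(g',h')$. Then

$$\langle G(z),\mu(z)-\mu(z')\rangle=\langle\Pi_\theta Qh,g-g'\rangle-\langle\Pi_\nu Q^\top g,h-h'\rangle.$$

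By Lemma 1(iii), this is at least $g^\top Qh'-g'^\top Qh-\kappa\varepsilon\,\mathrm{KL}(z'\|z)$. Exchanging $z$ and $z'$ and adding, we get

$$\langle G(z)-G(z'),\mu(z)-\mu(z')\rangle\ge-\kappa\varepsilon\,[\mathrm{KL}(z\|z')+\mathrm{KL}(z'\|z)].\tag{2}$$

The bracket equals $\langle z-z',\mu(z)-\mu(z')\rangle$. For $\alpha>0$, the field $\tau z+G(z)$ therefore has only one zero, so the NE is unique.

### B.2 Policy convergence

We view NPG as mirror descent in mean coordinates (Raskutti and Mukherjee, 2015) and adapt the three-point argument of Cen, Wei and Chi (2021). The additional work is to control the negative term in (2) and the dependence of $\Pi_\theta$ on $\theta$.

**Local estimates.** Let $\|\cdot\|_z$ be the norm defined by $\operatorname{diag}(F(\theta),F(\nu))$. By Lemma 1(i),

$$\operatorname{diag}(F(\theta),F(\nu))\,DG(z)=\begin{pmatrix}S_\theta(Qh_\nu)&B\\-B^\top&-S_\nu(Q^\top g_\theta)\end{pmatrix},$$

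where $B=\mathbb E_{a\sim g_\theta,\,b\sim h_\nu}[Q_{ab}(\phi_a-\mu(\theta))(\phi_b-\mu(\nu))^\top]$. By Cauchy–Schwarz, the diagonal blocks have Fisher operator norm at most $\Lambda\varepsilon$, and the other blocks at most $\|Q\|_{\max}$. Thus $\|DG(z)\xi\|_z\le L\|\xi\|_z$.

By induction, $|z_t|$ and $|\bar z_t|$ are at most $\rho^t|z_0|+2(L-\tau)/\tau$. The iterates therefore lie in $\mathcal K$ from some time on, and at all times if $z_0=0$. Fix such a time $t$, and write $\bar z=\bar z_{t+1}$ and $\|\cdot\|=\|\cdot\|_{\bar z}$.

Put $\gamma=\alpha/(2\tau)\le1/2$, so that $\eta L\le\gamma/10$. Each of $|\bar z-z_t|$, $|z_t-\bar z_t|$ and $|z_{t+1}-\bar z|$ is at most $4\eta L$. Hence the ball $\{x:|x-\bar z|\le\log2\}$ contains $z_t$, $\bar z_t$, $z_{t+1}$ and

$$z':=z_{t+1}+(z_{t+1}-\bar z)/\gamma.$$

On this ball all probabilities, and hence all variances, are within a factor $2$ of their values at $\bar z$. Using (1), for $x,y$ in the ball we obtain

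$$\tfrac14\|x-y\|^2\le\mathrm{KL}(x\|y)\le\|x-y\|^2,\qquad\|G(x)-G(y)\|\le2L\|x-y\|.$$

Define $A_t=\mathrm{KL}(z^\star\|z_t)$, $B_t=\mathrm{KL}(\bar z_{t+1}\|z_t)$ and $E_t=\|z_t-\bar z_t\|_{\bar z_t}^2$. Since $z_{t+1}-\bar z=-\eta(G(\bar z)-G(\bar z_t))$,

$$E_{t+1}\le8\eta^2L^2(4B_t+2E_t)\le(B_t+E_t)/12.\tag{3}$$

**Contraction.** The function $\ell(x)=\mathrm{KL}(z^\star\|x)-\mathrm{KL}(\bar z\|x)$ is affine, with gradient $\mu(\bar z)-\mu(z^\star)$. Also,

$$z_{t+1}-\rho z_t-\eta\tau z^\star=-\eta\,(G(\bar z)-G(z^\star)).$$

Therefore (2) gives

$$\ell(z_{t+1})-\rho\ell(z_t)-\eta\tau\ell(z^\star)\le\eta\kappa\varepsilon\,[\mathrm{KL}(\bar z\|z^\star)+\mathrm{KL}(z^\star\|\bar z)].$$

Using $\kappa\varepsilon\le\tau$ and $\mathrm{KL}(\bar z\|z_{t+1})\le E_{t+1}$, we obtain

$$A_{t+1}\le\rho A_t-\rho B_t+E_{t+1}+\eta\kappa\varepsilon\,\mathrm{KL}(z^\star\|\bar z).\tag{4}$$

To bound the last term, use $\bar z=(1+\gamma)z_{t+1}-\gamma z'$:

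$$\mathrm{KL}(z^\star\|\bar z)=(1+\gamma)\ell(z_{t+1})-\gamma\ell(z')\le(1+\gamma)A_{t+1}+\frac{(1+\gamma)^2}{\gamma}E_{t+1}.$$

We have $\kappa\varepsilon(1+\gamma)\le\tau-\alpha/2$ and $\eta\kappa\varepsilon(1+\gamma)^2/\gamma\le1$. Substituting into (4), adding $E_{t+1}$ and applying (3) gives

$$(\rho+\eta\alpha/2)A_{t+1}+E_{t+1}\le\rho A_t-\rho B_t+3E_{t+1}\le\rho(A_t+E_t).$$

Since $\rho+\eta\alpha/2\le1$, it follows that

$$A_{t+1}+E_{t+1}\le(1-\eta\alpha/2)(A_t+E_t).$$

For $z_0=0$, we have $E_0=0$ and $A_0\le2\log n$.

### B.3 Parameter convergence

On $\mathcal K$, every action has probability at least $p=e^{-2L/\tau}/n$. Hence $\xi^\top F\xi\ge p|\xi|^2/2$, and (1) gives $|z_t-z^\star|^2\le4A_t/p$. This completes the proof for ONPG.

The NPG iterates also enter $\mathcal K$ when $\eta\tau\le1$. The affine function $\ell$, defined with $z_t$ in place of $\bar z$, together with (2) gives

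$$A_{t+1}\le(1-\eta\alpha)A_t+\mathrm{KL}(z_t\|z_{t+1}).$$

The field $\tau z+G(z)$ is Lipschitz on $\mathcal K$ and vanishes at $z^\star$. The last term is therefore at most $C\eta^2A_t$, with $C$ independent of $\eta$ and $z_0$. Small stepsizes give a contraction. ∎

## Appendix C: Missing Proofs in §4

### C.1 Construction of the game

Since $\kappa\varepsilon>\tau$, there are $\theta^\circ$ and $u\in V$ with

$$\varepsilon\,\mathbb E_{\theta^\circ}|u^2-\Pi_{\theta^\circ}u^2|>\tau\operatorname{Var}_{\theta^\circ}u.$$

Let $q$ be $-\varepsilon\operatorname{sign}(u^2-\Pi_{\theta^\circ}u^2)$ plus an element of $V$, chosen so that $w_{\theta^\circ}(q)=-\tau\theta^\circ$. Write $\mu^\circ=\mu(\theta^\circ)$ and $F_\circ=F(\theta^\circ)$. The matrix $T=F_\circ^{-1}S_{\theta^\circ}(q)$ has real eigenvalues. By Lemma 1(ii), the smallest one satisfies $\lambda<-\tau$.

For a large $K>0$, define

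$$Q_{ab}=q_a-q_b+K(\phi_a-\mu^\circ)^\top F_\circ^{-1}(\phi_b-\mu^\circ).$$

Its columns lie in $q+V$ and its rows lie in $-q+V$, so $\varepsilon(Q)\le\varepsilon$.

### C.2 Proof of Theorem 2(a)

Put $N(\theta)=\tau\theta+w_\theta(q)$ and $\psi(\theta)=F_\circ^{-1}(\mu(\theta)-\mu^\circ)$. The stationarity equations are

$$N(\theta)+K\psi(\nu)=0,\qquad N(\nu)-K\psi(\theta)=0.\tag{5}$$

They hold at $z^\circ=(\theta^\circ,\theta^\circ)$.

Let $\chi(\theta)=\langle N(\theta),\mu(\theta)-\mu^\circ\rangle$. Any solution of (5) satisfies $\chi(\theta)+\chi(\nu)=0$. Since $w_\theta(q)$ and $\mu$ are bounded,

$$\chi(\theta)\ge\tau\,\mathrm{KL}(g_{\theta^\circ}\|g_\theta)-O(1)\longrightarrow\infty\qquad\text{as }|\theta|\to\infty.\tag{6}$$

So both components of every solution lie in a compact set that does not depend on $K$. On that set $\|N\|\le C\|\psi\|$ for some $C$, because $N(\theta^\circ)=0$ and $\psi$ is a diffeomorphism vanishing at $\theta^\circ$. For $K>C$, equations (5) force $\psi(\theta)=\psi(\nu)=0$. Fix such a $K$. Then $z^\circ$ is the only stationary point.

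At $z^\circ$, the Hessian of each player's loss in that player's parameter is $\tau F_\circ+S_{\theta^\circ}(q)$. It has a negative direction, which gives the profitable deviations.

It remains to prove the strict inequality. In mean coordinates, the gradient of $f_\tau(\cdot,\nu)$ is $\tau\theta+w_\theta(Qh_\nu)$. As in (6), its inner product with $\mu(\theta)-\mu^\circ$ is at least $1$ outside a compact set, uniformly in $\nu$. Put $P_s=\mu^\circ+s(P-\mu^\circ)$, and choose $s<1$ so that this bound holds whenever $\mu(\theta)\notin P_{s^2}$.

If $\mu(\theta)\notin P_s$, then shrinking $\mu(\theta)$ toward $\mu^\circ$ by the factor $s$ lowers the loss by at least $1-s$. Thus all $\delta$-best responses with $\delta<1-s$ lie in one compact set. The same holds for the second player. If the minimax equality held, there would be a $\delta$-equilibrium for every $\delta>0$. A limit point of these as $\delta\to0$ would be an in-class NE, a contradiction. ∎

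### C.3 Proof of Theorem 2(b)

For NPG, any limit is stationary. For ONPG, if $z_t\to z$, then the updates give $G(\bar z_t)\to-\tau z$ and hence $\bar z_t\to z$. In both cases the only possible limit is $z^\circ$. The Jacobian

$$DG(z^\circ)=\begin{pmatrix}T&KI\\-KI&T\end{pmatrix}$$

has eigenvalues $\lambda_j\pm iK$, where the $\lambda_j$ are the eigenvalues of $T$.

Following Lee et al. (2016) and Daskalakis and Panageas (2018), we use the center-stable manifold theorem (Shub, 1987, Theorem III.7). It states that, near a fixed point of a smooth local diffeomorphism, all points whose forward orbits stay sufficiently close lie on an embedded $C^1$ disk $\mathcal W$. This disk is tangent to the sum of the generalized eigenspaces for eigenvalues of modulus at most $1$.

**NPG.** The update map has Jacobian eigenvalues $1-\eta(\tau+\lambda_j\pm iK)$ at $z^\circ$. All are nonzero, and at least one has modulus greater than $1$. So $\mathcal W$ is a null set.

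The map is real analytic, and its Jacobian determinant is not identically zero. It is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. The convergent initializations lie in the countable union of the iterated preimages of $\mathcal W$.

**ONPG.** Here the initial states lie on the diagonal $\bar z_0=z_0$, so we need a transversality argument. With $J=\eta DG(z^\circ)$, the update of $(z,\bar z)$ has the invertible Jacobian

$$\begin{pmatrix}\rho(I-J)&J^2\\\rho I&-J\end{pmatrix}$$

at $(z^\circ,z^\circ)$. Fix a left eigenvector $\ell$ of $DG(z^\circ)$ for $\lambda+iK$, with $\operatorname{Re}\ell\ne0$, and let $x=\eta(\lambda+iK)$. Then $(\ell,c\ell)$ is a left eigenvector of the displayed matrix, with eigenvalue $s$, provided

$$s=\rho(1-x+c),\qquad c(s+x)=x^2.$$

For small $\eta$, these equations have a solution with $c=O(\eta^2)$ and $s=1-\eta(\tau+\lambda+iK)+O(\eta^2)$. In particular $|s|>1$.

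The functional $\operatorname{Re}(\ell,c\ell)$ therefore annihilates the tangent space of $\mathcal W$ at the fixed point. Choose a $C^1$ function $\varphi$ that vanishes on $\mathcal W$ near the fixed point and has this differential there. For small $\eta$, on some neighborhood $\mathcal U$ of the fixed point,

$$\|\partial_z\varphi\|>2\|\partial_{\bar z}\varphi\|\tag{7}$$

in the Euclidean norm.

By Lemma 1(i) and the boundedness of $w_\theta$, the Jacobian $DG$ is globally bounded. Take $\eta$ so small that $\eta\|DG\|\le0.1$ everywhere and $\rho\ge0.9$. Let $(\delta_t,\bar\delta_t)$ be the derivative of $(z_t,\bar z_t)$ along a nonzero change in $z_0$. If $\|\bar\delta_t\|\le2\|\delta_t\|$, then

$$\|\bar\delta_{t+1}\|\le1.2\|\delta_t\|,\qquad\|\delta_{t+1}\|\ge0.78\|\delta_t\|.$$

By induction, $\delta_t\ne0$ and $\|\bar\delta_t\|\le2\|\delta_t\|$ for all $t$. In particular, $\partial z_t/\partial z_0$ is invertible.

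By (7), the function $z_0\mapsto\varphi(z_t,\bar z_t)$ then has nonzero gradient wherever $(z_t,\bar z_t)\in\mathcal U$. Its zero set there is null. Every convergent initialization belongs to this zero set for some $t$. ∎

## Appendix D: Missing Proofs in §5

For an aggregation, $V$ is closed under squaring, so $\kappa=0$. The claim about $1/2$ was proved in §6. It remains to prove the lower bound.

### D.1 Reformulation and boundary limits

Merge equal features. This gives a finite set $X$ of distinct points with multiplicities $m(x)$, and $V$ becomes the space of affine functions on $X$. Let $\mathcal E=\{me^v:v\in V\}$ be the family of unnormalized policies. For $g\in\mathcal E$, let $\Pi_g$ be the projection onto $V$ in $L^2(g)$. Then $\kappa$ is the least constant such that

$$\sum_Xg\,|u^2-\Pi_gu^2|\le\kappa\sum_Xg\,u^2\qquad\text{for all }g\in\mathcal E,\ u\in V.\tag{8}$$

Define $D(p\|g)=\sum_X(p\log(p/g)-p+g)$. It is at least the total mass of $p$ times the KL divergence of the normalized measures. Lemma 1(iii) and continuity therefore give

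$$\langle q-\Pi_gq,p\rangle\le\kappa\|q\|_\infty D(p\|g)\qquad\text{for all }g\in\mathcal E,\ p\in\overline{\mathcal E}.\tag{9}$$

**Lemma 2.** *Let $v\in V$, $X_+=\{v>0\}$ and $X_0=\{v=0\}\neq\emptyset$. Let $V'$ consist of the functions in $V$ that vanish on $X_+$. For $g\in\mathcal E$, let $\Pi'$ be the orthogonal projection onto $V'|_{X_0}$ in $L^2(g|_{X_0})$. Then*
$$\sum_{X_0}g\,|u^2-\Pi'u^2|\le\kappa\sum_{X_0}g\,u^2\qquad\text{for all }u\in V'.$$

*Proof.* Put $g_s=ge^{sv}$ and $p_s=\Pi_{g_s}u^2$. Choose $p\in V'$ with $p|_{X_0}=\Pi'u^2$. As $s\to\infty$,

$$\sum_{X_+}g_sp_s^2+\sum_{X_0}g(u^2-p_s)^2\le\sum_Xg_s(u^2-p)^2\longrightarrow\sum_{X_0}g(u^2-p)^2.$$

Hence $p_s\to0$ on $X_+$, and $p_s$ stays bounded on $X_0$. Every limit point of $p_s|_{X_+\cup X_0}$ is the restriction of an element of $V'$, and it fits $u^2$ on $X_0$ at least as well as $p$ does. So $p_s\to p$ on $X_0$. Now apply (8) to $g_s$, keep only the terms from $X_0$ on the left, and let $s\to\infty$. ∎

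Taking $v\le0$ shows that restricting $X$ to a face of $\operatorname{conv}X$ does not increase the curvature.

### D.2 One-dimensional features

**Lemma 3.** *If $X\subset\mathbb R$ has at least three points, with arbitrary positive weights $m$, then (8) implies $\kappa\ge2/9$.*

*Proof.* Normalize so that the points are $0<x_1<x_2<\cdots$ and $m(0)=1$. Consider $g(x)=m(x)e^{tx}$ for $t\in\mathbb R$, and define

$$a=\frac{\sum gx^2}{\sum gx},\qquad u=\frac xa,\qquad M_k=\sum_{x>0}gu^k.$$

Then $M_1=M_2=:M$. Set

$$R=M_0-M=\sum_{x>0}g(1-u)^2,\qquad y=\frac{M_3}M-1,\qquad\zeta=\frac{My}R.$$

All three are positive by Cauchy–Schwarz, since there are at least two positive points.

**Curvature bound.** The normal equations for $\Pi_gu^2=c_0+c_1u$ are

$$c_0(1+M+R)+c_1M=M,\qquad c_0+c_1=1+y.$$

Thus the residual at $0$ is $-c_0=My/(1+R)$. The residual has $g$-integral zero, so its $L^1(g)$ norm is at least twice this value. Adding a constant to $u$ does not change the residual, and

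$$\min_c\sum_Xg(u-c)^2=\frac{M(1+R)}{1+M+R}.$$

So (8) gives

$$\frac y{1+R}+\frac{\zeta R}{(1+R)^2}\le\frac\kappa2\qquad\text{for all }t.\tag{10}$$

**A monotone quantity.** Let a dot denote $a^{-1}\,d/dt$. Then $\dot a=ya$ and $\dot M_k=M_{k+1}-kyM_k$. It follows that

$$\dot M=M(1-y),\qquad\dot R=\zeta R,\qquad\dot y=M_4/M-(1+y)(1+2y).$$

Applying Cauchy–Schwarz on $\{x>0\}$ to $1-u$ and $u^2-(1+y)u$ gives

$$y^2M^2\le R\,\big(M_4-(1+y)^2M\big).$$

Hence, for some function $\omega\ge0$,

$$\dot y/y=\zeta-1-y+\omega,\qquad\dot\zeta/\zeta=\omega-2y.$$

For $W=(1+\zeta+y)^2/\zeta$, substitution yields

$$\frac{\dot W}W=\omega\,\frac{\zeta+y-1}{\zeta+y+1}.$$

So $W$ is nonincreasing while $\zeta+y\le1$.

**Conclusion.** We have

$$R=\frac{\sum_{0<x<x'}g(x)g(x')(x-x')^2}{\sum_xg(x)x^2}.$$

Together with $\dot R>0$, this shows that $R$ increases from $0$ to $\infty$ as $t$ runs over $\mathbb R$. It also shows that $\zeta=\dot R/R\to x_2/x_1>1$ as $t\to-\infty$.

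Suppose $\kappa<2/9$, and let $t_1$ be the time at which $R=1$. There (10) gives $2y+\zeta<4/9$. Thus $\zeta+y<1$ at $t_1$, and

$$W(t_1)\ge(1+\zeta)^2/\zeta>169/36>9/2.$$

Let $t_0$ be the last time before $t_1$ at which $\zeta+y=1$. There (10) gives $y+R<(1+R)^2/9$. Since $R<1$, this forces $y<1/9$, so

$$W(t_0)=4/(1-y)<9/2.$$

This contradicts the monotonicity of $W$ on $[t_0,t_1]$. ∎

### D.3 Proof of Theorem 3

Suppose that $X$ is affinely dependent and $\kappa<2/9$. By Lemma 2, we may replace $X$ by its intersection with a minimal face whose points are affinely dependent. Let $d$ now be the dimension of that face. By Lemma 3, $d\ge2$. By minimality, every facet contains exactly $d$ points of $X$. We identify faces with the points of $X$ that they contain.

Let $\Gamma$ be a ridge, that is, a face of codimension two. It lies in two facets, $\Gamma\cup\{i\}$ and $\Gamma\cup\{j\}$. The set $\Sigma=\Gamma\cup\{i,j\}$ is an affine basis, and $X\ne\Sigma$. Let $\beta_k\in V$, for $k\in\Sigma$, be its barycentric coordinates. The functions $\beta_i$ and $\beta_j$ define the two facets, so both are positive on $X\setminus\Sigma$. Put

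$$\delta(\Gamma)=\min_{X\setminus\Sigma}(\beta_i+\beta_j).$$

**Case 1: some ridge has $\delta=1$.** Apply Lemma 2 with $v=1-\beta_i-\beta_j$. Then $X_+=\Gamma$ and $V'=\operatorname{span}\{\beta_i,\beta_j\}$. On $X_0$, this space consists of the affine functions of $\beta_j$, which takes at least three values there. Merging points with equal $\beta_j$ gives a one-dimensional configuration that satisfies (8). This contradicts Lemma 3.

**Case 2: some ridge has $\delta<1$.** Choose $\ell=c_i\beta_i+c_j\beta_j$ with $(c_i,c_j)$ generic and close to $(1,1)$. Then all minimizers of $\ell$ on $X\setminus\Gamma$ lie outside $\Sigma$ and share the same pair $(\beta_i,\beta_j)$. Let $b$ be one of them, and set

$$u=\beta_j(b)\beta_i-\beta_i(b)\beta_j.$$

This function vanishes on $\Gamma$ and at every minimizer, and $u(i)>0>u(j)$. In particular, $\ell>\ell(b)>0$ on $\{u\ne0\}$.

By the intermediate value theorem, there is $s\in\mathbb R$ with

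$$\min_{u>0}(\ell+su)=\min_{u<0}(\ell+su)=:c.$$

On one of these two sets $su\ge0$, so $c>\ell(b)$.

Apply Lemma 2 with $v=c-\ell-su$. We have $\Gamma\cup\{b\}\subseteq X_+\subseteq\{u=0\}$, so $V'=\mathbb Ru$. Since $u$ takes both signs on $X_0$, some $g=me^{tu}$ satisfies $\sum_{X_0}gu^3=0$. For this $g$ we have $\Pi'u^2=0$, and Lemma 2 gives $\kappa\ge1$, a contradiction.

**Case 3: every ridge has $\delta>1$.** Fix a ridge, and let $g^\Sigma$ be the unique member of $\mathcal E$ that equals $1$ on $\Sigma$. We claim that

$$g^\Sigma<1\quad\text{on }X\setminus\Sigma.\tag{11}$$

For $0<s\le1$, put $g_s=g^\Sigma s^{\beta_i+\beta_j}\in\mathcal E$. It equals $1$ on $\Gamma$, equals $s$ at $i$ and $j$, and is $O(s^\delta)$ elsewhere. Define a signed measure $p_s$ supported on $\Sigma$ by $p_s(k)=\langle\beta_k,g_s\rangle$. Then $p_s$ and $g_s$ give the same integral to every function in $V$.

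The function $e(s)=\|p_s-g_s\|_1$ is continuous and is $O(s^\delta)$. Hence $e(s)<s$ for small $s$.

Suppose that $e(s)=s$ for some $s\le1$. Then $|p_s-g_s|\le g_s$ everywhere, so $p_s\ge0$. Also $p_s(i)+p_s(j)\le3s$. Write $p_s=(p'+p'')/2$, where

$$p'=p_s\mathbf 1_\Gamma+2p_s(i)\mathbf 1_{\{i\}},\qquad p''=p_s\mathbf 1_\Gamma+2p_s(j)\mathbf 1_{\{j\}}.$$

Both measures lie in $\overline{\mathcal E}$. Indeed, a member of $\mathcal E$ can take any positive values on an affinely independent facet, and tilting by the facet's defining function removes all other mass.

Let $q=\operatorname{sign}(p_s-g_s)$. Then $\langle q-\Pi_{g_s}q,p_s\rangle=\langle q,p_s-g_s\rangle=s$. Applying (9) to $p'$ and $p''$ and averaging gives

$$s\le\kappa\,\big[D(p_s\|g_s)+(p_s(i)+p_s(j))\log2\big].$$

Moreover, $D(p_s\|g_s)\le\sum_X(p_s-g_s)^2/g_s\le e(s)=s$. Therefore $1\le\kappa(1+3\log2)$, which is false for $\kappa<2/9$. By continuity $e(1)<1$, and (11) follows.

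Now fix a facet $Y$. Each of its $d$ ridges produces a set $\Sigma=Y\cup\{j\}$. Suppose two ridges produce different sets $\Sigma=Y\cup\{j\}$ and $\Sigma'=Y\cup\{j'\}$. By (11), the affine function $\log(g^\Sigma/g^{\Sigma'})$ vanishes on $Y$, is positive at $j$, and is negative at $j'$. This is impossible, because $j$ and $j'$ lie on the same side of the facet.

So all ridges of $Y$ produce the same $\Sigma$, and every $d$-element subset of $\Sigma$ is a facet. All barycentric coordinates are then nonnegative on $X$. This gives $\beta_i+\beta_j\le1$ on $X$, contradicting $\delta>1$. ∎
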